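\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\range}{range}

\begin{document}
\title{A Short Convergence Proof for Mobility-aware Preference Learning in Decentralized Caching Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To learn content preference in decentralized caching networks, Ye, Xiao and Skoglund proposed a hybrid Jacobian and Gauss-Seidel proximal alternating direction method of multipliers (ADMM), and proved that it converges with rate $O(1/k)$. We give a shorter, self-contained proof. We first observe that, once a linear function is added to the objective, the two primal updates become exact alternating minimization. Two textbook gradient estimates then account for the coupling between shared and local weights. Completing one square turns this into a single telescoping inequality, which gives both the convergence of the iterates and the rate, with the original constant. The mobility-aware algorithm is a special case. The proof covers all parameters allowed by the original theorems, and also proximal weights that do not grow with the number of agents.
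\end{abstract}

\section{Introduction}

Proactive caching relieves backhaul links only if each cache can predict what will be requested in its area. Ye, Xiao and Skoglund \cite{YXS} treat this prediction as decentralized regularized multi-task learning (DRMTL). Every agent holds a shared weight, on which the network must agree, and a local weight. Their main theorem states that a hybrid proximal ADMM converges to the optimal solution \cite[Theorem 1]{YXS}. It comes with an $O(1/k)$ rate \cite[Corollary 1]{YXS} and a version for mobile terminals \cite[Theorem 2]{YXS}. We reprove all three.

\subsection{Background}

Earlier work on such methods addresses two issues: updating many blocks in parallel, and coupling blocks through the objective. For separable objectives, the proximal Jacobian ADMM is analyzed in \cite{Deng}. There a quadratic form in the primal and dual increments is shown to be positive definite, and the theory of contraction methods \cite{He} is then invoked. In \cite{HMY} the method is viewed as a proximal augmented Lagrangian method with an indefinite proximal term, and the optimal proximal factor $(2+\gamma)/4$ is found for the dual step size $\gamma$. A general framework that derives rates from a one-step primal inequality is given in \cite{ST}.

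For coupled objectives, the coupling term is replaced by a majorant in \cite{Cui}, which in general changes the algorithm. Quadratic couplings are treated in \cite{Chen,Xu}, and \cite{Xu} obtains both convergence and a rate from one inequality. The work closest to our setting is that of Gao and Zhang \cite{GZ}. They prove an $O(1/k)$ rate for a general smooth coupling when one block is strongly convex, with a proximal threshold of the form $C+C^2/m$. The analysis in \cite{YXS} combines an estimate of this kind, based on the three-point inequality of \cite{DST}, with the argument of \cite{Deng}.

\subsection{Motivation}

The difficulty is that the two primal updates evaluate their partial gradients at different points. The proof in \cite{YXS} splits the objective into three functions and carries this mismatch as a cross term. It then tests a $3\times3$ block matrix for definiteness, cites contraction theory, and performs a second telescoping computation for the rate. We replace these steps as follows.
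\begin{itemize}
\item We add a linear function to the objective so that both partial gradients vanish. The iteration becomes exact alternating minimization, and the cross term does not arise (Lemma 1).
\item We handle the network by completing one square. The resulting inequality (Lemma 2) serves both the convergence theorem and the rate, although their hypotheses in \cite{YXS} differ.
\item For positive regularization weights, this inequality says that the squared errors are summable. No contraction theorem or subsequence is needed.
\end{itemize}
The ingredients are classical. The two estimates in Lemma 1 are those used for unconstrained alternating minimization by Beck and Tetruashvili \cite{BT}. Paying for an inexact step with its own proximal term is the relative-error idea of Solodov and Svaiter \cite{SS}. The factor $(2+\gamma)/4$ is due to \cite{HMY}. Our contribution is the reduction to alternating minimization and the short proof that results.

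Section II treats the DRMTL model and Section III its mobility-aware version. Section IV discusses the proof, and Section V concludes.

\section{System Model and Decentralized Preference Learning}

\subsection{Problem Formulation}

The agents $1,\dots,N$ are the vertices of an undirected graph. Agent $i$ has neighbors $\mathcal V_i$ and degree $d_i$. We write $x_i,y_i\in\mathbb R^n$ for its shared and local weights, called $\check w_i,\hat w_i$ in \cite{YXS}, and stack them into $z=(x,y)$. The DRMTL problem is
\begin{equation}
\min_{x,y}~F(x,y)=\sum\nolimits_i F_i(x_i,y_i)\quad\text{s.t.}\quad Ax=0,\qquad
F_i=f_i(x_i,y_i)+\frac{\mu_1}{2}\|x_i\|^2+\frac{\mu_2}{2}\|y_i\|^2. \tag{P1}
\end{equation}
Here $Ax=\sum_iA_ix_i$ lists the differences $x_i-x_j$, one for each edge, so that $A_i^TA_i=d_iI$. The regularization weights $\mu_1,\mu_2$ are positive. For completeness we also allow the degenerate value $\mu_1=0$.

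Fix $\rho,\tau_i,\zeta_i>0$ and $0<\gamma<2$. Algorithm 1 of \cite{YXS} starts from any $z^0$ and $\lambda^0=0$, and iterates
\begin{align}
x_i^{k+1}&=\argmin_{x_i}~F_i(x_i,y_i^k)+\ip{\lambda^k}{A_ix_i}
 +\frac\rho2\Big\|A_ix_i+\sum\nolimits_{j\ne i}A_jx_j^k\Big\|^2+\frac{\tau_i}2\|x_i-x_i^k\|^2,\label{upx}\\
\lambda^{k+1}&=\lambda^k+\gamma\rho Ax^{k+1},\label{upl}\\
y_i^{k+1}&=\argmin_{y_i}~F_i(x_i^{k+1},y_i)+\frac{\zeta_i}2\|y_i-y_i^k\|^2.\label{upy}
\end{align}
Put $G=\blkdiag((\tau_i+\rho d_i)I)$, $Q=\blkdiag(\zeta_iI)$ and $\|v\|_B^2=v^TBv$. With $\Delta x=x^{k+1}-x^k$ and $\Delta y=y^{k+1}-y^k$, the first-order conditions for \eqref{upx} and \eqref{upy} read
\begin{align}
\nabla_xF(x^{k+1},y^k)+A^T(\lambda^k+\rho Ax^k)+G\Delta x&=0,\label{optx}\\
\nabla_yF(x^{k+1},y^{k+1})+Q\Delta y&=0.\label{opty}
\end{align}

\subsection{Convergence Analysis}

\begin{assumption}
Problem (P1) has an optimal solution $z^*=(x^*,y^*)$.
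\end{assumption}
For $\mu_1>0$ this holds automatically and $z^*$ is unique. Connectivity of the graph, assumed in \cite{YXS}, makes $Ax=0$ a consensus constraint, but we do not use it.

\begin{assumption}
Each $f_i$ is convex and differentiable on $\mathbb R^n\times\mathbb R^n$, and $\nabla_yf_i(x_i,\cdot)$ is $C_i$-Lipschitz for every $x_i$.
\end{assumption}
This is weaker than \cite[Assumption 2]{YXS}, where the whole gradient is $C_i$-Lipschitz.

Optimality of $z^*$ makes $\nabla_xF(z^*)$ orthogonal to $\ker A$. Hence there is a multiplier $\lambda^*$, which we take in $\range A$, such that
\begin{equation}
\nabla_xF(z^*)=-A^T\lambda^*,\qquad\nabla_yF(z^*)=0,\qquad Ax^*=0.\label{kkt}
\end{equation}
By convexity of the $f_i$, every solution of \eqref{kkt} satisfies, for all $z$,
\begin{equation}
2\big[F(z)-F(z^*)+\ip{\lambda^*}{Ax}\big]\ge\mu_1\|x-x^*\|^2+\mu_2\|y-y^*\|^2.\label{gap}
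\end{equation}

The first lemma involves neither the network nor the multiplier. It says that a round of alternating minimization nearly reaches the minimum if its second step is short.

\begin{lemma}
Let $0<\mu\le L$. Suppose that $\Phi(x,y)$ is differentiable, $\Phi-\frac\mu2\|y\|^2$ is convex, and $\nabla_y\Phi(x,\cdot)$ is $L$-Lipschitz for every $x$. If $\nabla_x\Phi(a,b)=0$ and $\nabla_y\Phi(a,b')=0$, then for all $(x,y)$,
\begin{equation}
\Phi(a,b')-\Phi(x,y)\le\frac{L(L-\mu)}{2\mu}\|b'-b\|^2.
\end{equation}
\end{lemma}
\begin{proof}
Write $\nabla\Phi(a,b)=(0,e)$. The convexity hypothesis gives
\[
\Phi(x,y)\ge\Phi(a,b)+\ip{e}{y-b}+\frac\mu2\|y-b\|^2\ge\Phi(a,b)-\frac{\|e\|^2}{2\mu}.
\]
The point $b'$ minimizes $\Phi(a,\cdot)$, so it does at least as well as a gradient step from $b$. By the standard bound $\Phi(a,b+v)\le\Phi(a,b)+\ip ev+\frac L2\|v\|^2$,
\[
\Phi(a,b')\le\Phi(a,b-e/L)\le\Phi(a,b)-\frac{\|e\|^2}{2L}.
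\]
Subtract, and use $\|e\|=\|\nabla_y\Phi(a,b)-\nabla_y\Phi(a,b')\|\le L\|b'-b\|$.
\end{proof}

We work under one parameter condition, which will be seen to include all those of \cite{YXS}: for some $\theta\in(\gamma/2,1]$,
\begin{equation}
S:=G-\frac{1+\theta}{2}\rho A^TA\succ0,\qquad \zeta_i\ge C_i+\frac{C_i^2}{\mu_2}\quad(1\le i\le N).\label{cond}
\end{equation}
Then $H:=G-\theta\rho A^TA\succeq S\succ0$. For any vector $\lambda$ define the nonnegative quantities
\begin{align*}
V_k(\lambda)&=\|x^k-x^*\|_H^2+\|y^k-y^*\|_Q^2+\frac1{\gamma\rho}\|\lambda^k-\lambda\|^2,\\
R_k&=\|\Delta x\|_S^2+(2\theta-\gamma)\rho\|Ax^{k+1}\|^2.
\end{align*}

\begin{lemma}
Under Assumptions 1, 2 and \eqref{cond}, for all $k\ge0$ and all $\lambda$,
\begin{equation}
2\big[F(z^{k+1})-F(z^*)+\ip{\lambda}{Ax^{k+1}}\big]+R_k\le V_k(\lambda)-V_{k+1}(\lambda).\label{main}
\end{equation}
\end{lemma}
\begin{proof}
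Appendix A applies Lemma 1 to $F$ plus a linear function and completes a square.
\end{proof}

The choice $\lambda=\lambda^*$ in \eqref{main} gives convergence, and the choice $\lambda=0$ gives the rate.

\begin{theorem}[Convergence of Algorithm 1]
Under Assumptions 1, 2 and \eqref{cond}, the sequence $(x^k,y^k,\lambda^k)$ converges to a solution of \eqref{kkt}, that is, to a global optimal solution of (P1) and an associated multiplier.
\end{theorem}
\begin{proof}
Let $\mu=\min\{\mu_1,\mu_2\}>0$; the degenerate case $\mu_1=0$ is in Appendix B. By \eqref{gap} and \eqref{main},
\begin{equation}
\mu\|z^{k+1}-z^*\|^2\le V_k(\lambda^*)-V_{k+1}(\lambda^*).\label{dec}
\end{equation}
So $\sum_k\|z^k-z^*\|^2<\infty$ and $z^k\to z^*$. A differentiable convex function has a continuous gradient, so \eqref{optx} gives $A^T\lambda^k\to-\nabla_xF(z^*)=A^T\lambda^*$. By \eqref{upl} and $\lambda^0=0$, every $\lambda^k$ lies in $\range A$, on which $A^T$ is injective. Hence $\lambda^k\to\lambda^*$.
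\end{proof}

We now check that this contains \cite[Theorem 1]{YXS}. There $m$ is a strong convexity constant of the regularizer on the local weights, that is, $0<m\le\mu_2$.\footnote{In \cite{YXS} this regularizer is once written with $\mu_1$ in place of $\mu_2$, and the value $m=2$ is mentioned. We follow (P1), for which $m=2$ is a strong convexity constant exactly when $\mu_2\ge2$.}

\begin{proposition}
Condition \eqref{cond} follows from the hypothesis of \cite[Theorem 1]{YXS}, namely that for some $\epsilon_i\in(0,1)$,
\begin{equation}
\tau_i>\rho\Big(\frac1{\epsilon_i}-1\Big)d_i,\qquad\zeta_i>\frac{C_i}{m}(C_i+m),\qquad\sum\nolimits_i\epsilon_i<2-\gamma.\label{old}
\end{equation}
\end{proposition}
\begin{proof}
The bound on $\zeta_i$ follows from $m\le\mu_2$. By the Cauchy--Schwarz inequality,
\[
\rho\|Ax\|^2\le\Big(\sum\nolimits_i\epsilon_i\Big)\sum\nolimits_i\frac{\rho d_i}{\epsilon_i}\|x_i\|^2\le(2-\gamma)\|x\|_G^2.
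\]
Hence $G-\frac{2+\gamma}4\rho A^TA\succeq\frac{\gamma^2}4G\succ0$. So $S\succ0$ at $\theta=\gamma/2$, and therefore also for slightly larger $\theta$.
\end{proof}

\begin{corollary}[Convergence rate of Algorithm 1]
Under Assumptions 1, 2 and \eqref{cond}, the average $\bar z^k=\frac1k\sum_{j=1}^kz^j$ satisfies
\begin{equation}
F(\bar z^k)-F(z^*)\le\frac1{2k}\Big(\|x^0-x^*\|^2_{G-\theta\rho A^TA}+\|y^0-y^*\|_Q^2\Big).\label{rate}
\end{equation}
\end{corollary}
\begin{proof}
Summing \eqref{main} with $\lambda=0$ gives $2\sum_{j=1}^k[F(z^j)-F(z^*)]\le V_0(0)$. Now use $\lambda^0=0$ and the convexity of $F$.
\end{proof}

The hypotheses of \cite[Corollary 1]{YXS} are $G-\rho A^TA\succ0$ and the bound on $\zeta_i$ in \eqref{old}. They give \eqref{cond} with $\theta=1$, and \eqref{rate} is then exactly the bound stated there. The matrix condition also has a sufficient form that each agent can check alone.

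\begin{proposition}
If $\tau_i>\theta\rho d_i$ for all $i$, then $S\succ0$. Thus, with $\zeta_i$ as in \eqref{cond}, Theorem 1 applies whenever $\tau_i>\gamma\rho d_i/2$ for all $i$, and \eqref{rate} holds with $\theta=1$ whenever $\tau_i>\rho d_i$ for all $i$.
\end{proposition}
\begin{proof}
Summing $\|x_i-x_j\|^2\le2\|x_i\|^2+2\|x_j\|^2$ over the edges gives $\|Ax\|^2\le2\sum_id_i\|x_i\|^2$. Hence $S\succeq\blkdiag((\tau_i-\theta\rho d_i)I)$.
\end{proof}

In particular, $\theta=1$ is allowed under the stronger requirement of \cite[Proposition 2]{YXS},
\begin{equation}
\tau_i>\max\Big\{\rho d_i+4(N-1)\rho\sqrt n,~\rho\Big(\frac N{2-\gamma}-1\Big)d_i\Big\}.\label{oldtau}
\end{equation}

\section{Mobility-Aware Preference Learning}

\subsection{Problem Formulation}

In the mobility-aware model, agent $i$ reweights its samples by predicted residence times and obtains a loss $\tilde f_i$. From each neighbor $j$ it receives a vector $w^{\rm loc}_{j,i}$, to which a combiner $c_{j,i}\ge0$ is attached. These data are computed once, before the iteration starts. Problem (P2) and Algorithm 2 of \cite{YXS} are therefore (P1) and \eqref{upx}--\eqref{upy} with
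\begin{equation}
f_i(x_i,y_i)=\tilde f_i(x_i,y_i)+\frac{\mu_3}2\sum\nolimits_{j\in\mathcal V_i}c_{j,i}\big\|w^{\rm loc}_{j,i}-x_i-y_i\big\|^2,\qquad\mu_3\ge0.\label{mob}
\end{equation}

\subsection{Convergence Analysis}

\begin{assumption}
Each $\tilde f_i$ is convex and has a $\tilde C_i$-Lipschitz gradient.
\end{assumption}
Put $\sigma_i=\mu_3\sum_{j\in\mathcal V_i}c_{j,i}$. The constant used in \cite[Theorem 2]{YXS} is $\mathbb C_i=(2\tilde C_i^2+4\sigma_i^2)^{1/2}$.

\begin{theorem}[Convergence of Algorithm 2]
Let Assumption 3 hold and let (P2) have an optimal solution, as it does when $\mu_1>0$. Suppose that $\zeta_i>\frac{\mathbb C_i}m(\mathbb C_i+m)$ and that $\tau_i$ satisfies \eqref{oldtau}, or merely $\tau_i>\rho d_i$. Then the iterates of Algorithm 2 converge to a global optimal solution of (P2) and an associated multiplier, and \eqref{rate} holds with $\theta=1$.
\end{theorem}
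\begin{proof}
The function \eqref{mob} satisfies Assumption 2 with $C_i=\tilde C_i+\sigma_i\le\mathbb C_i$. Apply Proposition 2, Theorem 1 and Corollary 1.
\end{proof}

It matters here that Assumption 2 concerns only the local block. In \cite[Lemma 3]{YXS}, $\mathbb C_i$ is said to be a Lipschitz constant of the whole gradient of \eqref{mob}, and this can fail. For $\tilde f_i=\frac12\|x_i+y_i\|^2$ and $\sigma_i=1$, we have $\tilde C_i=2$ and $\mathbb C_i=\sqrt{12}$, while the best constant is $4$. The proof above shows that \cite[Theorem 2]{YXS} is nevertheless true with its stated constant.

\section{Discussion}

\subsection{Origin of the Conditions}

Each half of \eqref{cond} has one source. With $L_i=C_i+\mu_2$, the threshold for $\zeta_i$ equals $L_i^2(1/\mu_2-1/L_i)$. It measures the gap in Lemma 1 between the largest possible decrease and the decrease that one gradient step guarantees. The condition on $S$ is what is needed to complete the square in Appendix A. Since only inner products are used, the proof also applies to matrix-valued weights with the trace inner product.

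\subsection{Linear Convergence}

Suppose that $\mu_1>0$ and that the whole gradient is Lipschitz, as in \cite{YXS}. Then \eqref{dec} also gives a geometric rate, by the usual device of bounding the dual error by primal errors \cite{DY}. Write $V_k=V_k(\lambda^*)$ and $\delta_k=\|z^k-z^*\|^2$. By \eqref{optx} and \eqref{kkt}, $\|A^T(\lambda^k-\lambda^*)\|^2$ is at most a constant times $\delta_k+\delta_{k+1}$. As $\lambda^k-\lambda^*\in\range A$, we get $V_k\le c(\delta_k+\delta_{k+1})$ with $c$ independent of $k$. For $k\ge1$, \eqref{dec} now gives
\[
V_{k+1}\le V_k\le\frac c\mu(V_{k-1}-V_{k+1}),\qquad\text{so that}\qquad V_{k+1}\le\frac c{c+\mu}V_{k-1}.
\]

\section{Conclusions}

Up to a linear term in the objective, each primal iteration of the hybrid ADMM of \cite{YXS} is a round of exact alternating minimization. This reduces its analysis to the single inequality \eqref{main}. Both convergence theorems of \cite{YXS} and the $O(1/k)$ bound follow from it, under weaker conditions on the parameters.

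\appendices

\section{Proof of Lemma 2}

Fix $k$, put $r=Ax^k$ and $s=Ax^{k+1}$, and define
\[
\Phi(x,y)=F(x,y)+\ip{\lambda^k+\rho r}{Ax}+\ip{G\Delta x}{x}+\ip{Q\Delta y}{y}.
\]
Equations \eqref{optx} and \eqref{opty} say that $\nabla_x\Phi(x^{k+1},y^k)=0$ and $\nabla_y\Phi(x^{k+1},y^{k+1})=0$. Moreover $\Phi=\sum_i\Phi_i(x_i,y_i)$, where $\Phi_i$ is $F_i$ plus a linear function. Apply Lemma 1 to each $\Phi_i$ with $\mu=\mu_2$ and $L=C_i+\mu_2$, for which $L(L-\mu)/\mu\le\zeta_i$ by \eqref{cond}. Summing over $i$ gives $2[\Phi(z^{k+1})-\Phi(z^*)]\le\|\Delta y\|_Q^2$. Since $Ax^*=0$, this reads
\begin{equation}
2\big[F(z^{k+1})-F(z^*)\big]+2\ip{\lambda^k+\rho r}{s}+2\ip{G\Delta x}{x^{k+1}-x^*}+2\ip{Q\Delta y}{y^{k+1}-y^*}\le\|\Delta y\|_Q^2.\label{a1}
\end{equation}
Expanding the squares in $V_k$, with $\|x^k-x^*\|_H^2=\|x^k-x^*\|_G^2-\theta\rho\|r\|^2$ and $\lambda^{k+1}=\lambda^k+\gamma\rho s$, gives
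\begin{equation}
\begin{aligned}
V_{k+1}(\lambda)-V_k(\lambda)={}&2\ip{G\Delta x}{x^{k+1}-x^*}-\|\Delta x\|_G^2-\theta\rho\big(\|s\|^2-\|r\|^2\big)\\
&+2\ip{Q\Delta y}{y^{k+1}-y^*}-\|\Delta y\|_Q^2+2\ip{\lambda^k-\lambda}{s}+\gamma\rho\|s\|^2.
\end{aligned}\label{a2}
\end{equation}
Combining \eqref{a1} and \eqref{a2}, we obtain
\begin{align*}
V_k(\lambda)-V_{k+1}(\lambda)-2\big[F(z^{k+1})-F(z^*)+\ip\lambda s\big]
&\ge\|\Delta x\|_G^2+\rho\big(2\ip rs-\theta\|r\|^2+(\theta-\gamma)\|s\|^2\big)\\
&=R_k+\frac{1-\theta}2\rho\|r+s\|^2,
\end{align*}
where the equality uses $\|\Delta x\|_G^2=\|\Delta x\|_S^2+\frac{1+\theta}2\rho\|s-r\|^2$. As $\theta\le1$, this proves \eqref{main}. \hfill$\square$

\section{Proof of Theorem 1 for $\mu_1=0$}

Now $x^*$ need not be unique, and we finish with the usual cluster point argument. By \eqref{gap} and \eqref{main}, every solution of \eqref{kkt} satisfies
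\[
\mu_2\|y^{k+1}-y^*\|^2+R_k\le V_k(\lambda^*)-V_{k+1}(\lambda^*).
\]
So the iterates are bounded, $y^k\to y^*$ and $R_k\to0$. In particular $\Delta x$, $\Delta y$ and $Ax^k$ tend to $0$. Passing to the limit in \eqref{optx} and \eqref{opty} along a convergent subsequence shows that its limit solves \eqref{kkt}. Take this limit as $(z^*,\lambda^*)$. Then $V_k(\lambda^*)$ is nonincreasing and tends to $0$ along the subsequence, so it tends to $0$. \hfill$\square$

\end{document}
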